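# AN SQP ALGORITHM FOR LIPSCHITZ EQUALITY CONSTRAINTS WITH DIMENSION-FREE COMPLEXITY UNDER A UNIFORM CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomes proposed a sequential quadratic programming (SQP) algorithm that accepts points lying below a convex piecewise linear function built from earlier iterates. His convergence theorem gives one stationary limit point for $C^2$ problems. We present a randomized variant, with a different step and no restoration phase, for objectives and equality constraints that are only locally Lipschitz. When a step fails, the Jacobian in the model is averaged with one sampled along that step. Almost surely, if the iterates are bounded, either all limit points are infeasible stationary points of the infeasibility or all are feasible. In the second case, if they satisfy a constraint qualification weaker than regularity, all of them satisfy Clarke's multiplier rule. If the iterates stay in a compact set on which the qualification holds uniformly, an expected $O(\varepsilon^{-3}/\min\{\delta,\varepsilon\eta\})$ evaluations yield a point with infeasibility at most $\eta$ at which the Lagrangian is $(\delta,\varepsilon)$-stationary in the sense of Goldstein. The constant does not depend on the number of variables or constraints. For $\eta\ge\delta/\varepsilon$, this is the order known for unconstrained problems.

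**Key words.** sequential quadratic programming, merit functions, filter methods, nonsmooth equality constraints, evaluation complexity.

**AMS subject classifications.** 90C55, 90C30, 49J52, 65K05, 90C60

## 1. Introduction

We study the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad C(x)=0,\quad l\le x\le u, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz. The bounds, which may be infinite, define a nonempty box $\Omega$, whose normal cone at $x$ is denoted by $\mathcal N_\Omega(x)$. We write

$$\varphi(x)=\tfrac12\|C(x)\|^2,\qquad \ell(x,\lambda)=f(x)+\lambda^TC(x).$$

Vector norms are Euclidean, matrix norms are spectral, and $\mathbb B(x,r)$ is a closed ball.

**1.1. The algorithm of Gomes.** Gomes [11] combined merit functions with the filter of Fletcher and Leyffer [9]. His trust-region method computes a normal and a tangential step. It then compares the trial point with a convex piecewise linear function in the $(\varphi,f)$-plane, each piece of which corresponds to one penalty parameter.

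His main result [11, Theorem 6.12] assumes that $f$ and $C$ are $C^2$, that the iterates and the Hessian approximations are bounded, and that the normal step is $O(\|C(x_k)\|)$. It states that either a restoration converges to an infeasible stationary point of $\varphi$, or $\varphi(x_k)\to0$. If every restoration succeeds and all limit points are regular, then at least one limit point is stationary.

For smooth data, other methods achieve more. Gonzaga, Karas and Vanti [12] give a filter for which all limit points are stationary. Gould, Loh and Robinson [13] dispense with the traditional restoration phase. Andreani, Haeser, Prado and Secchin [2] show that, for an augmented Lagrangian method, regularity can be replaced by the local error bound. Evaluation bounds of order $\varepsilon^{-2}$ are also known; see, for example, [22].

The step of [11] is not suited to weaker hypotheses of this kind. Take $f(x)=x_2$ and $C(x)=(x_1,x_1e^{x_2})$, for which the error bound holds. At $(t,0)$ with $t\ne0$ the Jacobian is nonsingular, so the tangential step vanishes, and $(-0.9t,0)$ is an admissible normal step for small $t$. The iterates may therefore be $(10^{-k}t,0)$, and their limit is not stationary.

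**1.2. Methods for nonsmooth problems.** For Lipschitz data, the counterpart of the KKT conditions is Clarke's multiplier rule [4, Theorem 6.1.1]: the point $x$ is feasible and

$$0\in\partial_x\ell(x,\lambda)+\mathcal N_\Omega(x)\quad\text{for some }\lambda\in\mathbb R^m. \tag{1.2}$$

It matters that the Lagrangian is differentiated as a whole. Let $C(x)=x_2-|x_1|$, $f(x)=x_1+2C(x)$ and $\Omega=\mathbb R^2$. On the feasible set $f$ equals $x_1$, and (1.2) rejects the origin, since

$$\partial_x\ell(0,\lambda)=\{(1,0)+(2+\lambda)(t,1):|t|\le1\}.$$

However, $0\in\partial f(0)-2\,\partial C(0)$, and the origin is Clarke stationary for the exact penalty function $f+c|C|$ whenever $c\ge3$.

Curtis and Overton [6] combine SQP with gradient sampling for inequality constraints that are continuously differentiable on an open dense set. Xu, Ye and Zhang [20] allow equations, but need smoothing approximations of the data. Xiao, Ding, Hu and Toh [19] treat path-differentiable equations and reach stationary points of an exact penalty function. These results are asymptotic.

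Finite bounds are usually stated in terms of Goldstein's notion [10]. A point is $(\delta,\varepsilon)$-stationary if some convex combination of gradients taken within distance $\delta$ of it has norm at most $\varepsilon$. Without constraints, $O(\delta^{-1}\varepsilon^{-3})$ evaluations suffice in any dimension [21, 8]. This order is optimal for stochastic oracles [7], and dimension-free bounds require randomization [15]. Constrained versions are studied in [3, 14].

The work closest to ours is that of Grimmer and Jia [14], who obtain the same order for Lipschitz inequalities. They start from a feasible point and use separate subdifferentials of the objective and the constraints. Their constraint qualification fails for an equation written as two inequalities. We know of no earlier dimension-free bound for (1.2) with general Lipschitz equations.

**1.3. Results and organization of the paper.** An unconstrained method applied to a penalty function averages gradients that carry different multipliers. Such an average need not be associated with any one Lagrangian. We average whole Jacobians instead, and let the subproblem choose the multiplier afterwards. A duality argument shows that this averaging lowers the predicted reduction at a dimension-free rate.

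We obtain two theorems.

- Theorem 6.3 extends the convergence theorem of [11] to locally Lipschitz data, for our algorithm and almost surely on bounded runs. It needs no hypothesis on restorations or normal steps, and it weakens regularity. When the limit points are feasible and qualified, it gives (1.2) at *every* one of them.
- Theorem 7.1 gives the evaluation bound stated in the abstract, under a uniform qualification on a compact set containing the iterates. For Lipschitz gradients, the same theorem gives $O(\varepsilon^{-2})$.

Several ingredients are borrowed. The acceptance test adapts that of [11] and is related to the flexible penalty function of Curtis and Nocedal [5]. The subproblem has the form used in stabilized SQP [18], with a zero multiplier shift. Aggregation of gradients goes back to Wolfe [17], and sampling along a rejected step comes from [21, 8]. The path-length argument of Lemma 5.3 is of the kind used by Kiwiel [16].

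Section 2 describes the acceptance test and the model, and Section 3 states the algorithm. Section 4 shows that its stages terminate. Sections 5 and 6 treat the limit points, and Section 7 bounds the cost. Section 8 contains final remarks.

## 2. A piecewise linear merit function and an averaged model

Our only smoothness assumption is the following, and it is in force throughout.

**A1.** The mapping $F=(f,C):\mathbb R^n\to\mathbb R^{1+m}$ is locally Lipschitz.

The Jacobian $F'$ then exists almost everywhere. We write $J=(g,A)$ for the matrix whose first row is $g^T$ and whose other rows form $A$. Define

$$\mathcal J_\delta(x)=\operatorname{conv}\{F'(x'):\ \|x'-x\|\le\delta,\ F'(x')\text{ exists}\},\qquad \mathcal J(x)=\bigcap_{\delta>0}\operatorname{cl}\mathcal J_\delta(x).$$

The set $\mathcal J(x)$ is Clarke's generalized Jacobian. Because the sets $\operatorname{cl}\mathcal J_\delta(x)$ are compact and nested,

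$$\text{every neighborhood of }\mathcal J(x)\text{ contains }\mathcal J_\delta(x)\text{ for all small }\delta. \tag{2.1}$$

The chain rule [4, Theorem 2.6.6] gives $\partial_x\ell(x,\lambda)=\{g+A^T\lambda:(g,A)\in\mathcal J(x)\}$. A point $x\in\Omega$ is called

- *stationary* if it is feasible and satisfies (1.2);
- *$\varphi$-stationary* if $-A^TC(x)\in\mathcal N_\Omega(x)$ for some $(g,A)\in\mathcal J(x)$;
- *regular* if $-A^Tv\notin\mathcal N_\Omega(x)$ for all $v\ne0$ and all $(g,A)\in\mathcal J(x)$.

For $C^1$ data, stationary points are KKT points, and linear independence of the active constraint gradients implies regularity.

We use the merit functions

$$\psi(x,\rho)=f(x)+\rho\,\varphi(x).$$

Up to a factor, these are the functions of [11], with $\rho=(1-\theta)/\theta$.

Fix $\beta>1$ and an integer $N\ge0$, and put $b=\beta^N$. The iterations are grouped into *stages* $j=0,1,\dots$, and stage $j$ may use any penalty parameter in

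$$R_j=\{\beta^j,\beta^{j+1},\dots,\beta^{j+N}\}.$$

At an iteration $k$ of stage $j$, let

$$V_k(\rho)=\min_{0\le i\le k}\psi(x_i,\rho),\qquad \mathcal P_k(t)=\max_{\rho\in R_j}\{V_k(\rho)-\rho t\}. \tag{2.2}$$

The function $\mathcal P_k$ is convex and piecewise linear. A pair $(\varphi(x),f(x))$ lies below its graph exactly when $x$ improves on all earlier iterates for some $\rho\in R_j$. Only iterates that give vertices of the convex hull of the pairs $(\varphi(x_i),f(x_i))$ need to be stored.

We now turn to the model. Let $x\in\Omega$, let $\rho,\Delta,\mu>0$, and let $B\succeq\mu I$ be symmetric. For $J=(g,A)$, the change in $\psi(\cdot,\rho)$ is modeled by

$$Q(J,s)=g^Ts+\tfrac12s^TBs+\tfrac\rho2\big(\|C(x)+As\|^2-\|C(x)\|^2\big).$$

The step $s$ is the solution of the strongly convex problem

$$\text{minimize } Q(J,s)\quad\text{subject to}\quad s\in S=\{s:\ x+s\in\Omega,\ \|s\|\le\Delta\}. \tag{2.3}$$

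With $s$ we associate the predicted reduction, the multiplier, the gradient of the model Lagrangian and the linearization error:

$$\begin{aligned}P&=-Q(J,s), & \lambda&=\rho\,(C(x)+As),\\ w&=g+A^T\lambda, & e&=\tfrac\rho2\|C(x+s)-C(x)-As\|^2.\end{aligned} \tag{2.4}$$

The next lemma links the failure of a step to a direction in which $J$ should be changed.

**LEMMA 2.1.** *The following statements hold.*

*(a) For all $s'\in S$, $\ P\ge-w^Ts'-\frac12s'^TBs'+\frac\mu2\|s'-s\|^2$. In particular, $P\ge\frac\mu2\|s\|^2$.*

*(b) $\psi(x,\rho)-\psi(x+s,\rho)\ge P-e-[\ell(x+s,\lambda)-\ell(x,\lambda)-w^Ts]$.*

*(c) Let $P'$ be the predicted reduction obtained when $J$ is replaced by $J'=(g',A')$, and let $z=g'+A'^T\lambda-w$. Then $P'\le P-z^Ts+\|z\|^2/(2\mu)$.*

*(d) If $\|s\|<\Delta$, then $-(w+Bs)\in\mathcal N_\Omega(x+s)$.*

*Proof.* For every $a\in\mathbb R^m$,

$$\tfrac\rho2\|a\|^2=\lambda^Ta-\frac{\|\lambda\|^2}{2\rho}+\frac{\|\lambda-\rho a\|^2}{2\rho}. \tag{2.5}$$

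Put $\pi=\|\lambda-\rho C(x)\|^2/(2\rho)\ge0$. Using (2.5) with $a=C(x)+A's'$ and with $a=C(x)$, we get

$$Q(J',s')=(w+z)^Ts'+\tfrac12s'^TBs'-\pi+\frac{\|\lambda-\rho(C(x)+A's')\|^2}{2\rho}. \tag{2.6}$$

For $J'=J$ and $s'=s$, this reads $P=\pi-w^Ts-\frac12s^TBs$.

The gradient of $Q(J,\cdot)$ at $s$ is $w+Bs$, so $(w+Bs)^T(s'-s)\ge0$ for all $s'\in S$. This gives (d), and also

$$w^Ts'+\tfrac12s'^TBs'\ge\pi-P+\tfrac\mu2\|s'-s\|^2\qquad(s'\in S), \tag{2.7}$$

which implies (a). By (2.6) and (2.7), every $s'\in S$ satisfies

$$Q(J',s')\ge-P+z^Ts'+\tfrac\mu2\|s'-s\|^2\ge-P+z^Ts-\frac{\|z\|^2}{2\mu},$$

and (c) follows. Finally, (2.5) with $a=C(x)$ and $a=C(x+s)$ yields

$$\psi(x,\rho)-\psi(x+s,\rho)=\ell(x,\lambda)-\ell(x+s,\lambda)+\pi-e.$$

Since $\pi\ge P+w^Ts$, we obtain (b). $\square$

## 3. An SQP algorithm with null steps

Besides $\beta$ and $N$, the algorithm uses a constant $\kappa\ge1$ and tolerances

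$$0<\varepsilon_j\le1,\qquad 0<\delta_j\le\beta^{-j}.$$

No Lipschitz constant is required. We start from any $x_0\in\Omega$, with $k=j=0$, $\rho_0=1$ and $\Delta_0=\delta_0/2$. A quantity that is not updated keeps its value.

A trial point $x_+\in\Omega$ is *acceptable* at iteration $k$ if

$$f(x_+)\le\mathcal P_k(\varphi(x_+))-\frac{P_k}{4}\max\Big\{1,\frac{\|x_+-x_k\|}{\Delta_k}\Big\}. \tag{3.1}$$

**ALGORITHM 3.1.** *SQP with averaged Jacobians.* Repeat the following steps.

1. Set $\mu_k=\varepsilon_j/\Delta_k$. IF $k=0$ or iteration $k-1$ was not null,
   - 1.1. choose a symmetric $B_k$ with $\mu_kI\preceq B_k\preceq\kappa\mu_kI$;
   - 1.2. $J_k\leftarrow F'(\hat x)$, with $\hat x$ drawn uniformly from $\mathbb B(x_k,\delta_j)$.
2. Solve (2.3) with data $x_k,\rho_k,\Delta_k,B_k$ and $J_k=(g_k,A_k)$. This gives $s_k$ and, by (2.4), $P_k,\lambda_k,w_k,e_k$.
3. IF $P_k<\varepsilon_j\Delta_k/2$ (*critical iteration*),
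   - 3.1. IF $\rho_k=\beta^j$, end the stage: $y_j\leftarrow x_k$; $\ j\leftarrow j+1$; $\ \Delta_{k+1}\leftarrow\delta_j/2$;
   - 3.2. $\rho_{k+1}\leftarrow\beta^j$; $\ x_{k+1}\leftarrow$ a minimizer of $\psi(\cdot,\beta^j)$ among $x_0,\dots,x_k$.
4. ELSE IF $x_k+s_k$, or an optional second trial point in $\Omega$, is acceptable (*successful iteration*),
   - 4.1. $x_{k+1}\leftarrow$ such an acceptable point;
   - 4.2. $\rho_{k+1}\leftarrow$ an element of $R_j$ that attains the maximum in $\mathcal P_k(\varphi(x_{k+1}))$.
5. ELSE IF $e_k>P_k/4$ (*contraction*), $\Delta_{k+1}\leftarrow\Delta_k/2$.
6. ELSE (*null iteration*),
   - 6.1. $\zeta_k\leftarrow\min\{\Delta_k,\ P_k/[(k+1)(1+\|\lambda_k\|)]\}$;
   - 6.2. draw $t\in[0,1]$ and $\xi\in\mathbb B(0,\zeta_k)$ uniformly and independently;
   - 6.3. $\hat J=(\hat g,\hat A)\leftarrow F'(x_k+ts_k+\xi)$; $\ z_k\leftarrow\hat g+\hat A^T\lambda_k-w_k$;
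   - 6.4. let $\alpha_k$ maximize $\alpha z_k^Ts_k-\alpha^2\|z_k\|^2/(2\mu_k)$ over $\alpha\in[0,1]$;
   - 6.5. $J_{k+1}\leftarrow(1-\alpha_k)J_k+\alpha_k\hat J$.
7. $k\leftarrow k+1$.

The second trial point may come from any other method, such as the composite step of [11]. Within a stage, the penalty parameter may go up or down. Each $J_k$ costs one evaluation of $F'$, which exists at the sampled point with probability one. Each iteration costs at most two evaluations of $F$.

Let $\mathfrak F_k$ be the $\sigma$-algebra generated by the draws up to the one that determines $J_k$. We suppose that the free choices at iteration $k$ are $\mathfrak F_k$-measurable.

By induction, every iteration $k$ of stage $j$ satisfies

$$\psi(x_k,\rho_k)=V_k(\rho_k),\qquad \Delta_k\le\delta_j/2,\qquad \rho_k\Delta_k\le b,\qquad J_k\in\mathcal J_{\delta_j}(x_k). \tag{3.2}$$

In particular,

$$\|\lambda_k\|\le\rho_k\|C(x_k)\|+b\|J_k\|. \tag{3.3}$$

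At a critical iteration, Lemma 2.1(a) gives $\|s_k\|<\Delta_k$. Hence $\|B_ks_k\|\le\kappa\varepsilon_j$, and Lemma 2.1(d) shows that

$$\operatorname{dist}\big(-g_k-A_k^T\lambda_k,\ \mathcal N_\Omega(x_k+s_k)\big)\le\kappa\varepsilon_j. \tag{3.4}$$

## 4. Every stage terminates

We first record what the sample of step 6.3 measures on average.

**LEMMA 4.1.** *Let $\|s\|\le\delta/2$ and $0<\zeta\le\delta/2$. If $t$ and $\xi$ are independent and uniform on $[0,1]$ and $\mathbb B(0,\zeta)$, then*

$$\mathbb E[F'(x+ts+\xi)s]=\mathbb E[F(x+s+\xi)-F(x+\xi)].$$

*Moreover, $\|C(x+s)-C(x)-As\|\le\|s\|\operatorname{diam}\mathcal J_\delta(x)$ for all $(g,A)\in\mathcal J_\delta(x)$.*

*Proof.* By the theorems of Rademacher and Fubini, for almost every $\xi$ the mapping $F$ is differentiable at $x+ts+\xi$ for almost every $t$. Integrating the derivative of the Lipschitz function $t\mapsto F(x+ts+\xi)$ gives the identity. The sampled Jacobian lies in $\mathcal J_\delta(x)$, so

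$$\|\mathbb E[C(x+s+\xi)-C(x+\xi)]-As\|\le\|s\|\operatorname{diam}\mathcal J_\delta(x).$$

Now let $\zeta\to0$. $\square$

A *cycle* starts whenever step 1.2 is executed, and ends with the first iteration from then on that is not null. During a cycle, $x_k,\rho_k,\Delta_k,\mu_k,B_k$ and $j$ are constant, and we drop their index. The following estimate is the basis of our analysis.

**LEMMA 4.2.** *Consider a cycle that starts at iteration $k'$. Let $L,\omega,p$ be $\mathfrak F_{k'}$-measurable numbers such that $F$ is $L$-Lipschitz on $\mathbb B(x,2)$, $\operatorname{diam}\mathcal J_{\delta_j}(x)\le\omega$, and $P_k\ge p>0$ at every null iteration of the cycle. Put*

$$W=\omega\,(1+\rho\|C(x)\|+bL).$$

*Given $\mathfrak F_{k'}$, the expected number of null iterations of the cycle with $k+1\ge8L$ is at most $1024\,W^2/(\mu p)$. In particular, almost surely every cycle is finite.*

*Proof.* Let $k$ be a null iteration of the cycle. By (3.2) and (3.3), $\|z_k\|\le W$. Lemma 2.1(c) and step 6.4 give

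$$P_k-P_{k+1}\ge\max_{0\le\alpha\le1}\Big\{\alpha z_k^Ts_k-\frac{\alpha^2W^2}{2\mu}\Big\}\ge0. \tag{4.1}$$

The point $x+s_k$ violates (3.1), and $\psi(x,\rho)=V_k(\rho)$. Therefore $\psi(x,\rho)-\psi(x+s_k,\rho)<P_k/4$. Since also $e_k\le P_k/4$, Lemma 2.1(b) yields

$$\ell(x+s_k,\lambda_k)-\ell(x,\lambda_k)-w_k^Ts_k>P_k/2.$$

Suppose that $k+1\ge8L$. Translating both $x$ and $x+s_k$ by $\xi$ changes the difference of Lagrangians by at most $2L(1+\|\lambda_k\|)\zeta_k\le P_k/4$. By Lemma 4.1,

$$\mathbb E[z_k^Ts_k\mid\mathfrak F_k]\ge P_k/4. \tag{4.2}$$

It follows that $P_k\le4W\|s_k\|$. Together with $P_k\ge\mu\|s_k\|^2/2$, this gives $0<\mu P_k\le32W^2$. We may thus use the $\mathfrak F_k$-measurable value $\alpha=\mu P_k/(32W^2)$ in (4.1), and obtain

$$\mathbb E[P_k-P_{k+1}\mid\mathfrak F_k]\ge\alpha P_k\Big(\frac14-\frac1{64}\Big)\ge\frac{\mu P_k^2}{256\,W^2}. \tag{4.3}$$

Let $Y_k=1/\max\{P_k,p/2\}$. Along the cycle, $Y_k$ is positive, nondecreasing and at most $2/p$. At a null iteration $P_k\ge p$ and $P_{k+1}\ge0$, so

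$$Y_{k+1}-Y_k\ge\frac{\min\{P_k-P_{k+1},\,P_k/2\}}{P_k^2}\ge\frac{P_k-P_{k+1}}{2P_k^2}.$$

By (4.3), each of the iterations being counted increases $Y_k$ by at least $\mu/(512W^2)$ in conditional expectation. Whether iteration $k$ is counted is determined by $\mathfrak F_k$, and the total increase is at most $2/p$. Summing over $k$ proves the bound. The last assertion follows with $p=\varepsilon_j\Delta/2$. $\square$

From now on we discard the runs, of total probability zero, that contain an infinite cycle or sample a point of nondifferentiability. We also keep the boundedness hypothesis of [11].

**A2.** The iterates lie in a compact set $\Omega_0\subseteq\Omega$.

Until Section 7, the set $\Omega_0$ may depend on the run. By (3.2) and $\rho_k\ge1$, we have $\varphi(x_k)\le\varphi(x_0)+f(x_0)-\inf_\Omega f$. So A2 holds, with a fixed set, if $f$ is bounded below on $\Omega$ and $\varphi$ has bounded level sets in $\Omega$.

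Under A2, choose $L$ so that $F$ is $L$-Lipschitz on $\mathbb B(x,2)$ for all $x\in\Omega_0$. Choose $M\ge1$ so that $|f|\le M$ and $\|C\|\le M$ on $\Omega_0$. For $0<\delta\le1$, let

$$\omega(\delta)=\sup_{x\in\Omega_0}\operatorname{diam}\mathcal J_\delta(x)\le2L.$$

We write $k_j$ for the first iteration of stage $j$.

**LEMMA 4.3.** *Suppose that A2 holds. Then every stage is finite, and stage $j$ has the following properties.*

*(a) Each radius satisfies $1/\Delta_k\le2/\delta_j+8b\beta^j\omega(\delta_j)^2/\varepsilon_j$.*

*(b) There are at most $1+4b\,\omega(\delta_j)^2/\varepsilon_j$ contractions.*

*(c) The number of critical iterations exceeds that of successful ones by at most one.*

*(d) With the sum on the left taken over the successful iterations of the stage,*

$$\sum_k\frac{P_k}4\max\Big\{1,\frac{\|x_{k+1}-x_k\|}{\Delta_k}\Big\}\le D_j:=\sum_{\rho\in R_j}\big[V_{k_j}(\rho)-V_{k_{j+1}}(\rho)\big]. \tag{4.4}$$

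*Proof.* At a contraction, Lemma 4.1 gives

$$\tfrac12\,b\beta^j\omega(\delta_j)^2\Delta_k^2\ge e_k>P_k/4\ge\varepsilon_j\Delta_k/8.$$

The radius starts at $\delta_j/2$ and changes only by halving, so (a) holds. After $i$ contractions we have $2^i=\delta_j/(2\Delta_k)$. Thus (b) follows from (a) and $\beta^j\delta_j\le1$.

A critical iteration that does not end the stage has $\rho_k>\beta^j$ and resets the parameter to $\beta^j$. The stage starts with the value $\beta^j$, and only a successful iteration can raise it. This proves (c).

Each $V_k(\rho)$ is nonincreasing in $k$ and at least $-M$. A successful iteration lowers $V_k(\rho_{k+1})$ by at least the margin in (3.1). That margin is at least $\varepsilon_j\Delta_k/8$, which is bounded away from zero by (a). So the stage has finitely many successful iterations, hence finitely many cycles, and it is finite. Adding the margins gives (d). $\square$

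## 5. Limit points are feasible or $\varphi$-stationary

Given $x\in\Omega$, a matrix $A$ and $\sigma>0$, consider the following system in $d$:

$$x+d\in\Omega,\qquad\|d\|\le\|C(x)\|,\qquad C(x)^TAd\le-\sigma\|C(x)\|^2. \tag{5.1}$$

We call $x^*\in\Omega$ *qualified* if there is $\sigma>0$ such that (5.1) is solvable for all $x\in\Omega$ near $x^*$ and all $(g,A)\in\mathcal J(x^*)$. This is a Polyak–Łojasiewicz type condition on $\varphi$. For smooth data, the relation of such conditions to the error bound is known [2].

**LEMMA 5.1.** *A point $x^*\in\Omega$ is qualified in each of the following cases.*

*(a) It is not $\varphi$-stationary.*

*(b) It is feasible and regular.*

*(c) It is feasible, $C$ is $C^1$ near $x^*$, and there is $c\ge1$ such that every $x\in\Omega$ near $x^*$ is within distance $c\|C(x)\|$ of the feasible set.*

*Proof.* In case (a), $C(x^*)\neq0$, and we let $U=\{C(x^*)/\|C(x^*)\|\}$. In case (b), let $U$ be the unit sphere of $\mathbb R^m$. The function

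$$\chi(x,v,A)=\min\{v^TA(x'-x):\ x'\in\Omega\cap\mathbb B(x^*,1)\}$$

is continuous, and $\chi(x^*,v,A)<0$ for all $v\in U$ and $(g,A)\in\mathcal J(x^*)$. By compactness, there is $\sigma'>0$ such that $\chi(x,C(x)/\|C(x)\|,A)\le-\sigma'$ for all these $A$ and all infeasible $x\in\Omega$ near $x^*$.

Let $x'$ attain the minimum, and let $h\ge2$ bound $\|C\|$ on $\mathbb B(x^*,1)$. Then $d=\|C(x)\|(x'-x)/h$ solves (5.1) with $\sigma=\sigma'/h$. For feasible $x$, take $d=0$.

In case (c), the only matrix to consider is $A=C'(x^*)$. Let $x'$ be a feasible point nearest to $x$. As $x\to x^*$,

$$C(x)+A(x'-x)=o(\|x'-x\|)=o(\|C(x)\|).$$

Hence $d=(x'-x)/c$ solves (5.1) with $\sigma=1/(2c)$ for $x$ near $x^*$. $\square$

Near qualified points, a large value of $\rho_k\|C(x_k)\|$ forces a large predicted reduction.

**LEMMA 5.2.** *(a) Let $Z\subseteq\Omega$ be a compact set of qualified points. There are $\sigma,\bar\delta\in(0,1]$ such that (5.1) is solvable whenever $x\in\Omega$, $\operatorname{dist}(x,Z)\le\bar\delta$ and $(g,A)\in\mathcal J_{\bar\delta}(x)$.*

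*(b) Suppose that (5.1) is solvable for $x=x_k$ and $A=A_k$, that $\|J_k\|\le L$, and that $\Lambda\ge\max\{b,\ 2(L+\kappa+bL^2)/\sigma\}$. Then*

$$\rho_k\|C(x_k)\|\ge\Lambda\quad\Longrightarrow\quad P_k\ge\frac{\rho_k\|C(x_k)\|}{\Lambda}\,\Delta_k. \tag{5.2}$$

*In particular, $\rho_k\|C(x_k)\|<\Lambda$ if iteration $k$ is critical.*

*Proof.* (a) Let $x^*\in Z$ be qualified with constant $\sigma^*$. By (2.1), there is $r>0$ such that the defining property holds on $\Omega\cap\mathbb B(x^*,3r)$ and every element of $\mathcal J_{3r}(x^*)$ is within $\sigma^*/2$ of $\mathcal J(x^*)$. Then (5.1) is solvable, with constant $\sigma^*/2$, for $x\in\Omega\cap\mathbb B(x^*,2r)$ and $(g,A)\in\mathcal J_r(x)$. Cover $Z$ by finitely many of the balls $\mathbb B(x^*,r)$, and take the smallest radius and constant, capped at $1$.

(b) Let $h=\|C(x_k)\|$ and suppose that $\rho_kh\ge\Lambda$. By (3.2), $h\ge b/\rho_k\ge\Delta_k$. So, if $d$ solves (5.1), the vector $s'=\Delta_kd/h$ is feasible for (2.3). Using $\|B_k\|\Delta_k\le\kappa$ and $\rho_k\Delta_k\le b$, we find

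$$-P_k\le Q(J_k,s')\le\Delta_k(L+\kappa+bL^2-\sigma\rho_kh)\le-\tfrac\sigma2\rho_kh\Delta_k.$$

Since $\sigma/2\ge1/\Lambda$, this is (5.2). $\square$

The next lemma shows that each visit to a region of large predicted reductions uses up a definite amount of the merit functions.

**LEMMA 5.3.** *Suppose that A2 holds, and let $r>0$ and $c\ge\varepsilon_j$. Suppose that $P_k\ge c\Delta_k$ at all iterations of stage $j$ with $x_k\in\mathbb B(x^*,2r)$, and that some iterate of this stage lies in $\mathbb B(x^*,r)$. Then $D_j\ge cr/4$.*

*Proof.* No iteration of the stage with $x_k\in\mathbb B(x^*,2r)$ is critical, whereas the last iteration of the stage is. So, after visiting $\mathbb B(x^*,r)$, the iterates leave $\mathbb B(x^*,2r)$ within the stage, and until then they move only by successful steps. These steps have total length at least $r$. Each contributes at least $c\|x_{k+1}-x_k\|/4$ to the left side of (4.4). $\square$

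**LEMMA 5.4.** *Suppose that A2 holds. Then $\varphi(x_k)$ converges to $\varphi_*=\inf_i\varphi(x_i)$, and every limit point of $\{x_k\}$ is $\varphi$-stationary.*

*Proof.* By (3.2), $\varphi(x_k)\le\varphi(x_i)+2M/\rho_k$ for all $i\le k$. Since $\rho_k\to\infty$, the first claim follows.

Let $\varphi_j=\min_{i\le k_j}\varphi(x_i)$, so that $\varphi_j\to\varphi_*$. We have $V_{k_j}(\rho)\le M+\rho\varphi_j$ and $V_{k_{j+1}}(\rho)\ge-M+\rho\varphi_*$. Hence

$$D_j\le(N+1)\big[2M+b\beta^j(\varphi_j-\varphi_*)\big]=o(\beta^j). \tag{5.3}$$

Suppose that a limit point $x^*$ is not $\varphi$-stationary. It is then infeasible and, by Lemma 5.1(a), qualified. Apply Lemma 5.2 with $Z=\{x^*\}$. Near $x^*$ we have $\rho_k\|C(x_k)\|\ge\beta^j\|C(x^*)\|/2$. So there are $r,c'>0$ such that $P_k\ge c'\beta^j\Delta_k$ whenever $j$ is large and $x_k\in\mathbb B(x^*,2r)$. Lemma 5.3 then gives $D_j\ge c'\beta^jr/4$ for infinitely many $j$, contradicting (5.3). $\square$

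## 6. Feasible limit points are stationary if all of them are qualified

We begin by showing that $P_k/\Delta_k$ is a criticality measure, although $\rho_k$ tends to infinity.

**LEMMA 6.1.** *Suppose that A2 holds and that $\varepsilon_j\to0$. Suppose that, along a subsequence, $x_k\to x^*$ and $P_k/\Delta_k\to0$, where $x^*$ is feasible and qualified. Then $x^*$ is stationary.*

*Proof.* Eventually $P_k<\Delta_k$ on the subsequence, so Lemma 5.2 gives $\rho_k\|C(x_k)\|<\Lambda$. By (3.3), the multipliers are bounded. By (2.1) and (3.2), we may pass to a further subsequence on which $\lambda_k\to\lambda$ and $J_k\to(g,A)\in\mathcal J(x^*)$.

Let $x'\in\Omega$ with $\|x'-x^*\|\le1/2$. For large $k$ in the subsequence, $s'=\Delta_k(x'-x_k)$ is feasible for (2.3). Lemma 2.1(a) gives

$$P_k/\Delta_k\ge-w_k^T(x'-x_k)-\kappa\varepsilon_j/2.$$

In the limit, $(g+A^T\lambda)^T(x'-x^*)\ge0$. As $\Omega$ is convex, this is (1.2). $\square$

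Passing to a new stage raises the merit functions. When the multipliers are bounded, these increases are summable.

**LEMMA 6.2.** *Suppose that A2 holds and that $\beta^j\|C(y_j)\|\le\Lambda$ for all $j$. Then*

$$\sum_jD_j\le(N+1)\Big[2M+\frac{bM^2}2+\frac{b\beta^2\Lambda^2}{2(\beta-1)}\Big].$$

*Proof.* Let $\psi_j=\psi(y_j,\beta^j)$. By (3.2) and step 3, $\psi_j=V_{k_{j+1}}(\beta^j)$. Thus $V_{k_{j+1}}(\rho)\ge\psi_j\ge-M$ for all $\rho\in R_j$. For $j\ge1$ and $\rho\in R_j$, we also have

$$V_{k_j}(\rho)\le\psi(y_{j-1},\rho)\le\psi_{j-1}+b\beta^j\varphi(y_{j-1})\le\psi_{j-1}+\tfrac12b\Lambda^2\beta^{2-j}.$$

Consequently,

$$D_0\le(N+1)[\psi(x_0,b)-\psi_0],\qquad D_j\le(N+1)\big[\psi_{j-1}-\psi_j+\tfrac12b\Lambda^2\beta^{2-j}\big]\quad(j\ge1).$$

Add these inequalities and use $\psi(x_0,b)\le M+bM^2/2$. $\square$

We can now state the convergence theorem.

**THEOREM 6.3.** *Let $f$ and $C$ be locally Lipschitz, and let $\varepsilon_j\to0$. With probability one, if the sequence $\{x_k\}$ generated by Algorithm 3.1 is bounded, then every stage terminates, $\varphi(x_k)$ converges to a number $\varphi_*$, and the following statements hold.*

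*(a) If $\varphi_*>0$, every limit point of $\{x_k\}$ is infeasible and $\varphi$-stationary.*

*(b) If $\varphi_*=0$, every qualified limit point of the subsequence $\{y_j\}$ is stationary.*

*(c) If $\varphi_*=0$ and all limit points of $\{y_j\}$ are qualified, then every qualified limit point of the whole sequence $\{x_k\}$ is stationary.*

*(d) If $\varphi_*=0$, $f$ is $C^1$ and $C$ has a locally Lipschitz Jacobian, then, without any qualification, there are $y_j'\in\Omega$ and $\lambda^j\in\mathbb R^m$ such that $\|y_j'-y_j\|\to0$ and*

$$\operatorname{dist}\big(-\nabla_x\ell(y'_j,\lambda^j),\ \mathcal N_\Omega(y_j')\big)\to0.$$

*In particular, if all $\varphi$-stationary points are feasible and qualified (for instance, feasible and regular), then every limit point of $\{x_k\}$ is stationary.*

*Proof.* The initial assertions and (a) are contained in Lemmas 4.3 and 5.4. The last iteration of stage $j$ has $P_k/\Delta_k<\varepsilon_j/2$, so (b) follows from Lemma 6.1.

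For (c), apply Lemma 5.2 to the compact set $Z$ of limit points of $\{y_j\}$. It shows that $\beta^j\|C(y_j)\|$ is bounded, so $D_j\to0$ by Lemma 6.2.

Let $x^*$ be a qualified limit point of $\{x_k\}$, and suppose that it is not stationary. By Lemma 6.1, there are $c,r>0$ such that $P_k\ge c\Delta_k$ for all large $k$ with $x_k\in\mathbb B(x^*,2r)$. Lemma 5.3 gives $D_j\ge cr/4$ for infinitely many $j$, a contradiction.

For (d), let $k$ be the last iteration of stage $j$, and put $y_j'=y_j+s_k$ and $\lambda^j=\lambda_k$. By (3.2), $\|g_k-\nabla f(y_j')\|\to0$ and $\|A_k-C'(y_j')\|=O(\delta_j)$. Moreover,

$$\delta_j\|\lambda^j\|\le\|C(y_j)+A_ks_k\|\to0.$$

The claim now follows from (3.4).

Under the hypothesis of the last statement, Lemma 5.4 shows that all limit points are feasible and qualified, so (c) applies. $\square$

Statement (d) says that the limit points of $\{y_j\}$ satisfy the approximate KKT condition of [1]. By Lemma 5.1(c), the error bound is enough in (b) and (c) when $C$ is $C^1$.

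## 7. The cost does not depend on the dimension

For a finite bound we need the qualification in quantitative form.

**A3.** A2 holds with the same set $\Omega_0$ for all runs. There are $\sigma,\bar\delta\in(0,1]$ such that (5.1) is solvable for all $x\in\Omega_0$ and all $(g,A)\in\mathcal J_{\bar\delta}(x)$.

By Lemmas 5.1 and 5.2(a), such constants exist if all $\varphi$-stationary points in $\Omega_0$ are feasible and regular. This is the hypothesis in the last statement of [11, Theorem 6.12].

As an example, let $x=(x^1,x^2)$ and $C(x)=x^2-G(x^1)$, where $G$ is Lipschitz and $x^2$ has no bounds. Then $d=(0,-C(x))$ gives $\sigma=\bar\delta=1$ in every dimension.

We say that $x\in\Omega$ is *$(\delta,\varepsilon,\eta)$-stationary* if $\|C(x)\|\le\eta$ and there are $\lambda\in\mathbb R^m$, $(g,A)\in\mathcal J_\delta(x)$ and $x'\in\Omega\cap\mathbb B(x,\delta)$ such that

$$\operatorname{dist}\big(-g-A^T\lambda,\ \mathcal N_\Omega(x')\big)\le\varepsilon. \tag{7.1}$$

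When $\Omega=\mathbb R^n$, (7.1) implies that $x$ is $(\delta,\varepsilon)$-stationary, in Goldstein's sense, for the single function $\ell(\cdot,\lambda)$.

**THEOREM 7.1.** *Suppose that A1 and A3 hold, and let $\delta,\varepsilon,\eta\in(0,1]$. Run Algorithm 3.1 with $\varepsilon_j=\varepsilon/\kappa$ and $\delta_j=\min\{\delta,\beta^{-j}\}$, and stop at the first $y_j$ with $\|C(y_j)\|\le\eta$. Almost surely the algorithm stops, and its output is $(\delta,\varepsilon,\eta)$-stationary with $\|\lambda\|\le K$. The number $T$ of iterations satisfies*

$$\mathbb E[T]\le\frac K\varepsilon\Big(\frac1\delta+\frac1\eta+\frac{\omega(\delta)^2}{\varepsilon\eta}\Big)\Big(1+\frac{\omega(\delta)^2}{\varepsilon^2}\Big), \tag{7.2}$$

*and, in particular,*

$$\mathbb E[T]\le\frac{K}{\varepsilon^3\min\{\delta,\varepsilon\eta\}}. \tag{7.3}$$

*Here $K$ denotes constants that depend only on $L,M,\sigma,\bar\delta,\beta,N$ and $\kappa$.*

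*Proof.* Write $\omega=\omega(\delta)$, and let $\Gamma$ be the first expression in parentheses in (7.2). Put

$$\Lambda=\max\{bM/\bar\delta,\ 2(L+\kappa+bL^2)/\sigma\}.$$

Implication (5.2) holds at every iteration. If $\delta_j\le\bar\delta$, this is Lemma 5.2(b). Otherwise $\beta^j<1/\bar\delta$, so $\rho_k\|C(x_k)\|<\Lambda$ and there is nothing to prove.

Consequently $\beta^j\|C(y_j)\|<\Lambda$ for all $j$. The algorithm therefore stops no later than stage $j^*$, the least integer with $\beta^{j^*}\ge\Lambda/\eta$, and

$$j^*+1\le\sum_{j\le j^*}\beta^j\le K/\eta. \tag{7.4}$$

The assertions about the output follow from (3.2), (3.3) and (3.4). By Lemma 4.3(a) and (7.4), every radius satisfies $1/\Delta_k\le K\Gamma$.

Give iteration $k$ the weight

$$a_k=\max\{1,\ \rho_k\|C(x_k)\|/\Lambda\},$$

which is constant along each cycle. By (5.2), a critical iteration has weight $1$, and every other iteration satisfies

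$$P_k\ge a_k\varepsilon_j\Delta_k/2. \tag{7.5}$$

We bound the total weight of the iterations that are not null.

- By (4.4), (7.5) and Lemma 6.2, the successful iterations have total weight at most $K\Gamma/\varepsilon$.
- By Lemma 4.3(c) and (7.4), the same holds for the critical iterations.
- A contraction in stage $j$ has weight at most $\beta^j$, since $\Lambda\ge bM$. By Lemma 4.3(b) and (7.4), the contractions have total weight at most $K(1+\omega^2/\varepsilon)/\eta\le K\Gamma$.

Each cycle contains exactly one iteration that is not null. So, in every run, the weights of the cycles add up to at most $K\Gamma/\varepsilon$. This also bounds the number of cycles.

For a cycle of weight $a$, apply Lemma 4.2 with $p=a\varepsilon_j\Delta/2$, as (7.5) permits. Here $W\le Ka\omega$ and $\mu p=a\varepsilon_j^2/2$. Given the past at the start of the cycle, the expected number of its null iterations with $k+1\ge8L$ is thus at most $Ka\,\omega^2/\varepsilon^2$.

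The occurrence of a cycle and its weight are known when it starts, so these estimates can be summed over the cycles. At most $8L$ iterations have $k+1<8L$. We conclude that

$$\mathbb E[T]\le8L+\frac{K\Gamma}\varepsilon\Big(1+\frac{\omega^2}{\varepsilon^2}\Big),$$

which gives (7.2). Finally, (7.3) follows from $\omega\le2L$ and $\varepsilon\le1$. $\square$

For $\eta\ge\delta/\varepsilon$, the bound (7.3) is $O(\delta^{-1}\varepsilon^{-3})$, the order obtained in [21, 8] without constraints. Smoother data give better bounds through $\omega$.

**COROLLARY 7.2.** *Suppose that A3 holds and that $F'$ is Hölder continuous, with exponent $\nu\in(0,1]$ and constant $L_\nu$, on each ball $\mathbb B(x,2)$ with $x\in\Omega_0$. Take $\delta=\eta=\varepsilon^{1/\nu}$ in Theorem 7.1. After an expected $O(\varepsilon^{-1-1/\nu})$ iterations, the algorithm yields $x'\in\Omega$ and $\lambda$ with*

$$\|C(x')\|=O(\varepsilon^{1/\nu}),\qquad\operatorname{dist}\big(-\nabla_x\ell(x',\lambda),\ \mathcal N_\Omega(x')\big)=O(\varepsilon).$$

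*The constants depend only on $L_\nu$ and on the quantities listed in Theorem 7.1.*

*Proof.* We have $\omega(\delta)\le2L_\nu\varepsilon$, so (7.2) gives the count. Take $x'$, $\lambda$ and $(g,A)$ as in (7.1). Then $\|C(x')\|\le\eta+L\delta$, $\|(g,A)-F'(x')\|\le\omega(\delta)$ and $\|\lambda\|\le K$, and the estimates follow. $\square$

## 8. Conclusions

A convex piecewise linear acceptance test of the kind introduced in [11] can be used with data that are only locally Lipschitz, if rejected steps are used to average the Jacobian of the model. Under the qualifications stated above, the resulting algorithm attains Clarke's multiplier rule at all limit points of a bounded run, and its expected number of evaluations does not depend on $n$ or $m$.

These results concern Algorithm 3.1 and not the unmodified method of [11]. Our model matrices have prescribed eigenvalue bounds, and our penalty parameters lie in a moving window. The convex subproblems are solved exactly, and their arithmetic cost is not counted. We have not studied local convergence rates or carried out numerical tests.

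For $\eta<\delta/\varepsilon$, the bound (7.3) exceeds the unconstrained one. We do not know whether this loss can be avoided for condition (7.1).
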